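# A Short Proof and a Correction for the Adaptive Control of a Class of Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Hsu, Chuang and Arapostathis studied certainty equivalent control of finite partially observed Markov decision processes. Their transition matrices have no zero row, depend on a parameter in a compact set, and have products with comparable rows over blocks of bounded length. They stated that, for suitably convergent estimates, the estimated filter approaches the true one and the policy is self-optimizing for the average cost. We derive the first statement from one elementary lemma, using only continuity in the parameter and convergence in probability. The second is false as stated, as a two-state example shows. For policies built from uniformly bounded solutions of the optimality equation, we find the excess cost exactly. Self-optimality follows if the solutions are jointly continuous in belief and parameter, which the original proof takes for granted. It also follows, without that continuity, if the estimate is revised with vanishing frequency.

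## I. INTRODUCTION

A controller that knows neither the state of a Markov chain nor its transition law can estimate the law, run the Bayes filter with the estimate, and act as if both were correct. This policy is called self-optimizing if its long-run average cost is the optimal cost of the true model. The idea goes back to Mandl [16] for observed states and was developed for partial observations in [1], [6]. Hsu, Chuang and Arapostathis [12] treat matrices without zero rows whose products mix over blocks of bounded length. Their main result has two parts: the filter error tends to zero [12, Theorem 3.7], and the policy is self-optimizing [12, Theorem 3.8]. Most of the work lies in the first part. It takes five auxiliary statements on matrix products, a telescoping sum over the whole past, the mean value theorem, and an $O(1/t)$ bound on the increments of the estimates.

We prove the first part in full with one short lemma and one triangle inequality, and need neither differentiability nor the increment bound. **The second part cannot be proved as printed, because it is false.** Its proof asserts that the relative value function is continuous in the parameter. Example 3.6 meets all the hypotheses of [12], lacks this continuity, and has adaptive cost $3/4$ against an optimum of $1/4$. We prove self-optimality with the continuity as a hypothesis. We also show that it can be dropped if the estimate is revised rarely. Both results start from uniformly bounded solutions of the optimality equation, which we construct when the mixing condition holds for discount-optimal policies.

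The tools have precedents. Lemma 3.2 is a weak form of the oscillation inequality of Birkhoff [2] and Hopf [8], and related bounds appear in [1], [12]. Combining forgetting with approximation over a fixed window is a known device in filtering [4], [5]. Other treatments accumulate one-step errors, using Hilbert's metric [15] or strictly positive transitions [18], and obtain rates that we do not seek. Summing the optimality equation of the *estimated* model, with rare changes of policy, comes from regret analysis [14]. The closest such arguments for partial observations are in [13], [18]. The Appendix follows the vanishing discount method of [17], [11]; see [9] for weaker conditions. Discontinuities like the one in our example are known for fully observed models [3]. Our contribution is the short argument under the block condition of [12], the counterexample, and the corrected statement. A later journal paper with the same title [10] was not available to us. Our remarks therefore concern [12] only, and we claim no priority for the weaker conditions on the estimates.

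Section II sets up the problem. Section III contains the two theorems and the counterexample, and Section IV concludes. The Appendix solves the optimality equation.

## II. PRELIMINARIES

### A. Partially Observed Markov Decision Process

The state set $\boldsymbol X=\{1,\dots,N_x\}$, the observation set $\boldsymbol Y$ and the action set $\boldsymbol U$ are finite, and $c(x,u)\ge0$ is the one-stage cost. Under parameter $\theta\in\Theta\subset\mathbb R^{N_\theta}$ and action $u$, the entry $Q(y,u,\theta)_{ij}$ is the probability that state $i$ is followed by state $j$ and observation $y$. A nonnegative square matrix is *row-allowable* if it has no zero row. Products of such matrices are row-allowable.

*Assumption 2.1:* The set $\Theta$ is compact. Every $Q(y,u,\theta)$ is row-allowable and depends continuously on $\theta$.

This assumption is in force throughout. Let $\boldsymbol\Psi$ be the set of probability row vectors on $\boldsymbol X$, and write $[a]=a/(a\mathbf 1)$ for a nonzero row vector $a\ge0$. Define

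$$
V_\theta(\psi,y,u)=\psi Q(y,u,\theta)\mathbf 1,\qquad T_\theta(\psi,y,u)=[\psi Q(y,u,\theta)],\qquad \tilde c(\psi,u)=\sum_i\psi(i)c(i,u).
$$

Since $V>0$, all three functions are uniformly continuous in $(\psi,\theta)\in\boldsymbol\Psi\times\Theta$.

Let $\psi_0$ be the law of $X_0$, with any initial observation absorbed in it. By Bayes' rule, the conditional law $\psi_t$ of $X_t$ given the observed history satisfies $\psi_{t+1}=T_\theta(\psi_t,Y_{t+1},U_t)$. The conditional law of $Y_{t+1}$ given that history and $U_t$ is $V_\theta(\psi_t,\cdot,U_t)$. There are finitely many histories of each length, so no questions of measurability arise.

### B. Ergodic Control

The average cost of a policy $\pi$ is

$$
J_\theta(\psi_0,\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E^{\pi}_{\psi_0}\tilde c(\psi_t,U_t),
$$

and the optimality equation is

$$
\rho_\theta+h_\theta(\psi)=\min_{u}\Big\{\tilde c(\psi,u)+\sum_yV_\theta(\psi,y,u)\,h_\theta\big(T_\theta(\psi,y,u)\big)\Big\}.\tag{1}
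$$

A *bounded family of solutions* consists of a solution $(\rho_\theta,h_\theta)$ for each $\theta\in\Theta$, with $0\le h_\theta\le H$ for a single constant $H$. Given such a family, let $\pi^*(\psi,\theta)$ be any minimizer in (1).

*Lemma 2.1:* For a bounded family of solutions, $\rho_\theta$ is continuous in $\theta$. Moreover $\rho_\theta=\inf_\pi J_\theta(\psi_0,\pi)$ for every $\psi_0$, and $\pi^*(\cdot,\theta)$ attains the infimum.

*Proof:* The optimal $n$-stage cost $v_{n,\theta}$ is obtained by applying the operator on the right of (1) $n$ times to the zero function. It is therefore continuous in $\theta$. The operator is monotone and commutes with adding constants, so $h_\theta-H\le0\le h_\theta$ gives $|v_{n,\theta}-n\rho_\theta|\le H$. Hence $\rho_\theta$ is a uniform limit of continuous functions, and no policy has a smaller average cost. Under $\pi^*(\cdot,\theta)$ the $n$-stage cost is $n\rho_\theta+h_\theta(\psi_0)-\mathbb Eh_\theta(\psi_n)$, so the average cost is $\rho_\theta$. ∎

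### C. Adaptive Control

Let $\bar\theta$ be the true parameter and let $\hat\theta_t\in\Theta$ be an estimate computed from the observations up to time $t$. The true and estimated filters are

$$
\psi_{t+1}=T_{\bar\theta}(\psi_t,Y_{t+1},U_t),\qquad \hat\psi_{t+1}=T_{\hat\theta_{t+1}}(\hat\psi_t,Y_{t+1},U_t),\tag{2}
$$

with $\hat\psi_0\in\boldsymbol\Psi$ arbitrary. The adaptive policy $\pi^a$ of [12] takes $U_t=\pi^*(\hat\psi_t,\hat\theta_t)$. It is *self-optimizing* if $J_{\bar\theta}(\psi_0,\pi^a)=\inf_\pi J_{\bar\theta}(\psi_0,\pi)$. From now on $\mathbb P$ and $\mathbb E$ refer to the true model under the policy being run.

### D. Mixing Matrices

For $0<\varepsilon\le1$, call a nonnegative matrix $A$ *$\varepsilon$-mixing* if $A_{ij}\ge\varepsilon A_{i'j}$ for all $i,i',j$. Zero columns are allowed. For such a matrix,

$$
(Af)_i\ge\varepsilon(Af)_{i'}\qquad\text{for all } i,i' \text{ and all column vectors } f\ge0.\tag{3}
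$$

In particular, multiplying on the right by a nonnegative matrix preserves the property.

## III. MAIN RESULT

We begin with a condition that supplies the solutions of (1) from which $\pi^a$ is built. It is the condition of [12, Assumption 3.2], imposed on discount-optimal policies. It is used only for this purpose.

*Assumption 3.1:* There are $N$, $\varepsilon$ and $\beta_0<1$ with the following property. For all $\theta\in\Theta$, $\beta\in[\beta_0,1)$ and $\psi\in\boldsymbol\Psi$, some deterministic policy is optimal for the $\beta$-discounted cost in model $\theta$ from $\psi$ and makes $Q(Y_1,U_0,\theta)\cdots Q(Y_N,U_{N-1},\theta)$ almost surely $\varepsilon$-mixing.

*Lemma 3.1:* Under Assumption 3.1, equation (1) has a bounded family of continuous solutions. The family can be chosen so that $h_\theta\to h_{\bar\theta}$ uniformly as $\theta\to\bar\theta$, provided the continuous solution at $\bar\theta$ is unique up to an additive constant.

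*Proof:* See the Appendix. ∎

The next lemma is all that we need about matrix products.

*Lemma 3.2:* Let $B$ be a product of row-allowable matrices, at least $k$ of which are $\varepsilon$-mixing. Then

$$
\|[pB]-[qB]\|_1\le2(1-\varepsilon^2)^k\qquad\text{for all }p,q\in\boldsymbol\Psi .
$$

*Proof:* Take column vectors $f$ and $g$, with $g$ strictly positive, and a row-allowable matrix $A$. Let $[a,b]$ and $[a',b']$ be the smallest intervals containing the ratios $f_i/g_i$ and $(Af)_i/(Ag)_i$, respectively. Since $ag\le f\le bg$, we have $[a',b']\subset[a,b]$.

If $A$ is $\varepsilon$-mixing, apply (3) to the numerator and the denominator of

$$
\frac{(Af)_i}{(Ag)_i}-a=\frac{(A(f-ag))_i}{(Ag)_i}.
$$

This gives $a'-a\ge\varepsilon^2(b'-a)$, and so $b'-a'\le(1-\varepsilon^2)(b'-a)\le(1-\varepsilon^2)(b-a)$.

Now start from $g=\mathbf 1$ and $f\in[-1,1]^{N_x}$, and apply the factors of $B$ from right to left. The ratios $(Bf)_i/(B\mathbf 1)_i$ lie in an interval of length at most $2(1-\varepsilon^2)^k$. Both $[pB]f$ and $[qB]f$ are weighted averages of these ratios. Maximizing their difference over $f$ proves the claim. ∎

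Write $\bar Q_s=Q(Y_s,U_{s-1},\bar\theta)$ and $\hat Q_s=Q(Y_s,U_{s-1},\hat\theta_s)$. The two remaining assumptions concern the controlled trajectory.

*Assumption 3.2:* There are $N$, $\varepsilon$ and times $0=m_0<m_1<\cdots$ with $m_l-m_{l-1}\le N$ such that, almost surely, every block $\bar Q_{m_{l-1}+1}\cdots\bar Q_{m_l}$ is $\varepsilon$-mixing.

*Assumption 3.3:* $\hat\theta_t\to\bar\theta$ in probability.

Assumption 3.2 is display (9) of [12]. That display is the form in which the mixing hypothesis is used there, and it defines the times $m_l$ in [12, Assumption 3.4]. Assumption 3.3 is item 2 of [12, Assumption 3.4]. Thus the following theorem contains [12, Theorem 3.7].

**Theorem 3.3:** Under Assumptions 2.1, 3.2 and 3.3, $\;\mathbb E\|\psi_t-\hat\psi_t\|_1\to0$ as $t\to\infty$.

*Proof:* Fix $k$ and put $n=(k+1)N$. For $t\ge n$ let $B=\bar Q_{t-n+1}\cdots\bar Q_t$ and $\hat B=\hat Q_{t-n+1}\cdots\hat Q_t$. By (2), $\psi_t=[\psi_{t-n}B]$ and $\hat\psi_t=[\hat\psi_{t-n}\hat B]$. The product $B$ contains at least $k$ complete blocks, so the triangle inequality and Lemma 3.2 give

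$$
\|\psi_t-\hat\psi_t\|_1\le2(1-\varepsilon^2)^k+\big\|[\hat\psi_{t-n}B]-[\hat\psi_{t-n}\hat B]\big\|_1 .\tag{4}
$$

For each of the finitely many strings of $n$ observations and actions, the map

$$
(\psi,\theta_1,\dots,\theta_n)\mapsto[\psi Q(y_1,u_0,\theta_1)\cdots Q(y_n,u_{n-1},\theta_n)]
$$

is uniformly continuous on the compact set $\boldsymbol\Psi\times\Theta^n$. Since $n$ is fixed, $(\hat\theta_{t-n+1},\dots,\hat\theta_t)\to(\bar\theta,\dots,\bar\theta)$ in probability. The last term of (4) therefore tends to zero in probability, and also in mean because it is at most 2. Hence $\limsup_t\mathbb E\|\psi_t-\hat\psi_t\|_1\le2(1-\varepsilon^2)^k$. Let $k\to\infty$. ∎

We turn to the cost. Define

$$
z_{t+1}=T_{\hat\theta_t}(\hat\psi_t,Y_{t+1},U_t),\qquad \Delta_t=h_{\hat\theta_{t+1}}(\hat\psi_{t+1})-h_{\hat\theta_t}(z_{t+1}).
$$

Here $z_{t+1}$ is the value that $\hat\psi_{t+1}$ would have taken had the estimate not been revised. So $\Delta_t$ is the jump in relative value caused by the revision.

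**Theorem 3.4:** Let Assumptions 2.1, 3.2 and 3.3 hold, and let $\pi^a$ be built from a bounded family of solutions of (1). Then

$$
J_{\bar\theta}(\psi_0,\pi^a)=\rho_{\bar\theta}+\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E\Delta_t .\tag{5}
$$

Thus $\pi^a$ is self-optimizing exactly when the last term vanishes. It does so under either of the following conditions:

(a) $h_{\bar\theta}$ is continuous, and $h_\theta\to h_{\bar\theta}$ uniformly as $\theta\to\bar\theta$;

(b) $\frac1n\sum_{t<n}\mathbb P(\hat\theta_{t+1}\ne\hat\theta_t)\to0$.

*Proof:* The action $U_t$ attains the minimum in (1) at $(\hat\psi_t,\hat\theta_t)$, so

$$
\rho_{\hat\theta_t}+h_{\hat\theta_t}(\hat\psi_t)=\tilde c(\hat\psi_t,U_t)+\sum_yV_{\hat\theta_t}(\hat\psi_t,y,U_t)\,h_{\hat\theta_t}\big(T_{\hat\theta_t}(\hat\psi_t,y,U_t)\big).
$$

Replace $(\hat\psi_t,\hat\theta_t)$ by $(\psi_t,\bar\theta)$ in $\rho$, $\tilde c$ and $V$, leaving the terms in $h$ untouched. These three functions are uniformly continuous and $0\le h_\theta\le H$. By Theorem 3.3 and Assumption 3.3, the resulting error is bounded and tends to zero in probability.

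After the replacement, the sum over $y$ is the conditional expectation of $h_{\hat\theta_t}(z_{t+1})$ given the history at time $t$. With $g_t=\mathbb Eh_{\hat\theta_t}(\hat\psi_t)\in[0,H]$, taking expectations yields

$$
\mathbb E\tilde c(\psi_t,U_t)=\rho_{\bar\theta}+g_t-g_{t+1}+\mathbb E\Delta_t+o(1).
$$

Averaging over $t<n$ proves (5), and $\rho_{\bar\theta}$ is the optimal cost by Lemma 2.1.

Note that $|\Delta_t|\le H$. Uniform continuity of $T$ gives $\|\hat\psi_{t+1}-z_{t+1}\|_1\to0$ in probability. Under (a) it follows that $\Delta_t\to0$ in probability, and hence in mean. Under (b) it suffices to observe that $\Delta_t=0$ whenever $\hat\theta_{t+1}=\hat\theta_t$. ∎

The proof of [12, Theorem 3.8] asserts that $h_\theta(\psi)$ is bounded and continuous in $(\psi,\theta)$. Joint continuity implies (a) by compactness, so case (a) contains everything that argument establishes. Condition (b) can be arranged by the designer, for example by reading the estimator only at times $1,4,9,\dots$ and holding its value in between. Assumptions 3.2 and 3.3 then refer to the resulting policy.

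Combining Theorem 3.4 with Lemma 3.1 removes the hypothesis that a bounded family exists.

*Corollary 3.5:* Let Assumptions 2.1 and 3.1–3.3 hold, and build $\pi^a$ from the solutions of Lemma 3.1. Then $\pi^a$ is self-optimizing if the continuous solution of (1) at $\bar\theta$ is unique up to an additive constant, or if (b) holds.

Assumptions 3.1 and 3.2 both hold, for instance, if all products of $N$ matrices $Q(y,u,\theta)$ with a common $\theta$ are $\varepsilon$-mixing. Even then, some further condition is needed.

*Example 3.6 (counterexample to [12, Theorem 3.8]):* Let $\boldsymbol X=\boldsymbol U=\{1,2\}$, let $\boldsymbol Y$ have one element, and let $\Theta=[-\frac18,\frac18]$. Take $c(x,u)=1$ if $x\ne u$ and $c(x,u)=0$ otherwise. Let both rows of $Q(y,u,\theta)$ equal $p_u(\theta)$, where

$$
p_1(\theta)=\big(\tfrac34+\theta,\ \tfrac14-\theta\big),\qquad p_2(\theta)=\big(\tfrac14+\theta,\ \tfrac34-\theta\big).
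$$

Let $\bar\theta=0$ and $\hat\theta_t=(-1)^t/(8(t+1))$.

The matrices are strictly positive, affine in $\theta$, and $1$-mixing. The estimates converge to $\bar\theta$ and satisfy $|\hat\theta_{t+1}-\hat\theta_t|\le1/(4(t+1))$. So Assumptions 2.1 and 3.1–3.4 of [12] all hold, with $N_b=1$, $\varepsilon=1$ and $m_l=l$.

After action $u$ the belief is $p_u(\theta)$, whatever happened earlier. The expected cost of the next action is:

| | action 1 | action 2 |
|---|---|---|
| belief $p_1(\theta)$ | $\frac14-\theta$ | $\frac34+\theta$ |
| belief $p_2(\theta)$ | $\frac34-\theta$ | $\frac14+\theta$ |

The optimal average cost is therefore $\frac14-\lvert\theta\rvert$.

Suppose $\theta>0$, and consider a stationary policy that is optimal from every initial belief, as every minimizer in (1) is. It must take action 1 at $p_2(\theta)$, since otherwise it stays there at cost $\frac14+\theta$. It must then take action 1 at $p_1(\theta)$ too, since otherwise it alternates at cost $\frac34$. By symmetry, for $\theta<0$ it takes action 2 at both beliefs.

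For $t\ge1$ we have $\hat\psi_t=p_{U_{t-1}}(\hat\theta_t)$. Hence $U_t=1$ for even $t$ and $U_t=2$ for odd $t$, however the optimal policies $\pi^*(\cdot,\theta)$ are chosen. It follows that

$$
J_0(\psi_0,\pi^a)=\tfrac34>\tfrac14=\inf_\pi J_0(\psi_0,\pi).
$$

The example also locates the gap in [12]. Equation (1) forces $h_\theta(p_2(\theta))-h_\theta(p_1(\theta))$ to equal $\frac12$ for $\theta>0$ and $-\frac12$ for $\theta<0$. No family of solutions is jointly continuous.

*Remark 3.7:* The failure persists with an estimator that is consistent for every true value. Let the observations be independent coin tosses, independent of the states, with $\mathbb P(Y_t=1)=\frac12+\theta$. This changes neither the beliefs nor the costs. Put $A_t=\frac1t\sum_{s=1}^tY_s-\frac12$, and let $\hat\theta_t$ be the projection onto $\Theta$ of

$$
\operatorname{sgn}(A_t)\big(|A_t|-t^{-1/4}\big)^++\frac{(-1)^t}{8(t+1)} .
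$$

These estimates have increments $O(1/t)$ and converge almost surely to the true value, whatever it is. When $\bar\theta=0$, the first term is almost surely zero for all large $t$, by Hoeffding's inequality and the Borel–Cantelli lemma. The average cost is again $\frac34$.

## IV. CONCLUSION

Under the block mixing condition of [12], convergence of the estimated filter follows from the shrinking of one interval and from continuity over a fixed window. Filter convergence alone does not make certainty equivalence self-optimizing. Given uniformly bounded solutions of the optimality equation, the excess cost is the average jump in relative value caused by revising the estimate. It vanishes if the relative value function is jointly continuous or if revisions are rare, and Example 3.6 shows that it can otherwise be positive.

## APPENDIX

*Proof of Lemma 3.1:* Fix $\theta$ and $\beta\in[\beta_0,1)$, and let $v$ be the optimal $\beta$-discounted cost. We use the standard fact [7, Chapter 2] that $v$ is continuous and satisfies

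$$
v(\psi)=\min_u\Big\{\tilde c(\psi,u)+\beta\sum_yV_\theta(\psi,y,u)\,v\big(T_\theta(\psi,y,u)\big)\Big\}.\tag{6}
$$

Put $m=\min v$ and $K=N\max c$. Since $0\le m\le\max c/(1-\beta)$, we have $(1-\beta^N)m\le K$.

Given $\psi$, take the policy $\pi$ of Assumption 3.1 and regard it as a map from observation strings to actions. Let $W(i,\pi)$ be its discounted cost when $X_0=i$, and set $a_i=W(i,\pi)-\beta^Nm$. The policy can be run from any initial law, so

$$
v(\psi')-\beta^Nm\le\sum_i\psi'(i)a_i\quad\text{for all }\psi'\in\boldsymbol\Psi,\text{ with equality at }\psi'=\psi .\tag{7}
$$

For $w\in\boldsymbol Y^N$, let $B_w$ be the product of the first $N$ matrices along $w$, and let $\pi^w$ be the continuation of $\pi$ after $w$. Every $w$ has positive probability by row-allowability, so every $B_w$ is $\varepsilon$-mixing. Split the cost at time $N$ and use $\sum_{w,j}(B_w)_{ij}=1$ to obtain

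$$
a_i=C_i+\beta^N\sum_{w,j}(B_w)_{ij}\big(W(j,\pi^w)-m\big),\qquad 0\le C_i\le K .
$$

Each difference $W(j,\pi^w)-m$ is nonnegative, so (3) gives $0\le a_i\le K+a_{i'}/\varepsilon$ for all $i,i'$. Averaging over $i'$ with the weights $\psi(i')$ yields

$$
0\le a_i\le K+\big(v(\psi)-\beta^Nm\big)/\varepsilon .\tag{8}
$$

First take $\psi$ to be a minimizer of $v$. Then (8) gives $a_i\le K+K/\varepsilon$, and (7) gives $v-\beta^Nm\le K+K/\varepsilon$ on all of $\boldsymbol\Psi$. For an arbitrary $\psi$, (8) now gives $0\le a_i\le H:=K(1+\varepsilon^{-1}+\varepsilon^{-2})$. By (7),

$$
v(\psi')-v(\psi)\le H\|\psi'-\psi\|_1\qquad\text{and}\qquad 0\le v-m\le H .
$$

The constant $H$ depends on neither $\beta$ nor $\theta$. By the Arzelà–Ascoli theorem, there is a sequence $\beta\uparrow1$ along which $v-m$ converges uniformly to some $h_\theta$ and $(1-\beta)m$ converges to some $\rho_\theta$. Subtracting $\beta m$ from (6) and passing to the limit gives (1). Each $h_\theta$ is $H$-Lipschitz, with $\min h_\theta=0$ and $h_\theta\le H$.

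Finally, let $\theta_n\to\bar\theta$. The functions $h_{\theta_n}$ are precompact in the uniform norm. By continuity of $V$, $T$ and $\rho$, each limit point is a continuous solution of (1) at $\bar\theta$ with minimum zero. Under the uniqueness hypothesis it equals $h_{\bar\theta}$, so $h_{\theta_n}\to h_{\bar\theta}$ uniformly. ∎
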